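# The Exact Price of Decentralization in Top-$K$ Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $M$ players chooses the coordinates of a joint arm in $[A]^M$. Each player sees only its own action and its own noisy copy of the reward, and each must name the $K$ best joint arms with confidence $1-\delta$. We determine the optimal expected stopping time as $\delta\to0$, including its leading constant, on every Gaussian instance whenever $A$ does not divide $K$. The constant is a max–min over the sets of players that an alternative instance can *mute*, that is, deprive of all influence on the reward. A deterministic algorithm attains it, and a matching lower bound holds even with shared randomness.

For best-arm identification the formula gives a sharp threshold. The team matches, on every instance, an oracle that pools all $M$ reward streams if and only if $(M-1)\sqrt{A-1}\ge M$. With binary actions and $M\ge6$, the worst-case ratio to the oracle is exactly $M/(M-1)$: decentralization costs the data of one player.

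## 1 Introduction

Fixed-confidence arm identification is well understood for a single learner. Elimination and confidence-interval methods give gap-dependent bounds for the best arm [6] and the top $K$ arms [13]. Change-of-measure arguments give lower bounds [16], and Garivier and Kaufmann [7] found the exact rate $T^\star(\mu)\log(1/\delta)$, where $T^\star(\mu)$ is the *characteristic time* of the instance.

Xu, Nguyen and Chang [22] introduced a team version in which each player controls one coordinate of the arm. In their Problem A, rewards are shared and actions are hidden. In Problem B, rewards are private and actions are visible. In Problem C, rewards are private and actions are hidden. They treat Problem C by uniform exploration and put its price at a factor of $4$ over the other two. They ask whether Problem C admits a better, non-uniform schedule (their Remark 13), and whether Problem B can approach the oracle that pools all rewards (their Remark 20).

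In Problem C, a player can affect its teammates only by changing the mean of their rewards. The unknown instance is therefore also the communication channel. The alternatives that are hardest to rule out may be those under which a player who notices the mistake cannot report it. We show that this effect accounts exactly for the cost of decentralization. Appendix A discusses related work.

**Our Contributions.** We identify the characteristic time $T_C(\mu)$ of Problem C, with matching upper and lower bounds (Theorems 2 and 4). The bounds match on all instances if $A\nmid K$, and more generally whenever the top-$K$ set depends on every player. They cover unstructured, additive and factored rewards. We then compare $T_C$ with the pooled constant $T^\star/M$. For $K=1$ we find all pairs $(M,A)$ for which decentralization is free, and the exact worst-case price for all but six pairs (Theorem 7). For general $K$ the price is $1+O(1/(AM))$ (Theorem 8). These results also show that the lower bound stated in [22] fails for Problems B and C (Remark 9).

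## 2 Preliminaries

**Joint arms and gaps.** Let $M,A\ge2$, $\mathcal A=[A]^M$, $N=A^M$ and $1\le K<N$. Write $a[i]$ for coordinate $i$ of $a\in\mathcal A$. If the $K$-th largest entry $x_{(K)}$ of $x\in\mathbb R^{\mathcal A}$ exceeds $x_{(K+1)}$, let $S(x)$ be its top-$K$ set. For the true means $\mu$, put $S^\star=S(\mu)$. The gaps are $\Delta_a=\mu_a-\mu_{(K+1)}$ for $a\in S^\star$ and $\Delta_a=\mu_{(K)}-\mu_a$ otherwise. Let $\Delta_{\min}=\min_a\Delta_a$ and $H_1=\sum_a\Delta_a^{-2}$.

**Reward classes.** The players know a family $\mathcal E$ of subsets covering $[M]$. They also know that $\mu$ lies in the linear space $\mathcal M$ of vectors of the form $\mu_a=\sum_{e\in\mathcal E}\theta_e(a[e])$, where $a[e]=(a[i])_{i\in e}$. The main case is the *unstructured* class $\mathcal M=\mathbb R^{\mathcal A}$, given by $\mathcal E=\{[M]\}$. Singletons give the *additive* class. An *instance* is a vector $\mu\in\mathcal M$ with $\mu_{(K)}>\mu_{(K+1)}$.

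**Pivotal players.** Player $j$ is *pivotal* if some $a\in S^\star$ and $b\notin S^\star$ differ only in coordinate $j$. If $j$ is not pivotal, then $S^\star$ is a disjoint union of lines of size $A$ in direction $j$. Hence, if $A\nmid K$, every player is pivotal in every instance.

**Notation.** For weights $w\in[0,\infty)^{\mathcal A}$, write $\langle x,y\rangle_w=\sum_aw_ax_ay_a$ and $\|x\|_w^2=\langle x,x\rangle_w$. The probability simplex on $\mathcal A$ is $\Sigma$. A *sweep* plays every joint arm once, in a pre-agreed order. Throughout, $\delta\in(0,1/2)$ and $L=\log(1/\delta)$.

**Concentration.** We use the bound $\mathbb P(Z\ge x)\le e^{-x^2/(2\sigma^2)}$ for $Z\sim\mathcal N(0,\sigma^2)$ and $x\ge0$. We also use $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$ for the binary relative entropy [16].

## 3 Problem Setting

**Reward model.** In round $t$ the players' actions form a joint arm $a_t$. Player $i$ observes $\mu_{a_t}+\eta^i_t$, where the $\eta_t^i$ are independent standard Gaussians. Its action may depend on its own past actions and rewards and on a shared random seed. Our algorithm does not use the seed.

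**Learning objective.** Player $i$ commits to an answer $\widehat S_i$ at a stopping time $\tau_i$ of its own observations. As in [22, Remark 12], a committed player continues to act, and the cost is $\tau=\max_i\tau_i$. An algorithm is *$\delta$-correct* if, on every instance, $\tau<\infty$ almost surely and all answers equal $S^\star$ with probability at least $1-\delta$.

**Alternatives.** Let $x\in\mathbb R^{\mathcal A}$ have a top-$K$ set. For nonempty $R\subsetneq[M]$, define
$$
\Lambda_\varnothing(x)=\{\lambda\in\mathcal M:\ \lambda_a\le\lambda_b\text{ for some }a\in S(x),\ b\notin S(x)\},
$$
$$
\Lambda_R(x)=\Lambda_R=\{\lambda\in\mathcal M:\ \lambda_a\text{ does not depend on }a[R]\}.
$$
The first set contains the usual alternatives. The vectors in the second *mute* the players in $R$. For every $R\subsetneq[M]$, including $R=\varnothing$, put
$$
D_R(x,w)=\inf_{\lambda\in\Lambda_R(x)}\|x-\lambda\|_w^2 .
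$$
As a function of $w$, this is nondecreasing, homogeneous of degree one, superadditive and upper semicontinuous. If all players are pivotal in $\mu$, then
$$
\Lambda_R\subseteq\Lambda_\varnothing(\mu)\quad\text{and}\quad D_R(\mu,w)\ge D_\varnothing(\mu,w),\tag{1}
$$
because muting a pivotal player ties an arm of $S^\star$ with an arm outside it.

**Characteristic times.** The single-learner characteristic time is defined by
$$
T^\star(\mu)^{-1}=\max_{w\in\Sigma}\tfrac12D_\varnothing(\mu,w).
$$
This is the standard benchmark [5, 7], and it governs Problem A. A pooling oracle sees noise of variance $1/M$, so its characteristic time is $T^\star/M$. For Problem C we define
$$
\boxed{\ T_C(\mu)^{-1}=\max_{w\in\Sigma}F(\mu,w),\qquad F(\mu,w)=\min_{R\subsetneq[M]}\frac{M-|R|}{2}\,D_R(\mu,w).\ }\tag{2}
$$
The *price of decentralization* is $\Pi(\mu)=T_C(\mu)/(T^\star(\mu)/M)$. The term $R=\varnothing$ shows that $\Pi(\mu)\ge1$.

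In the unstructured class the terms are explicit. Call a set of arms an *$R$-slice* if it is obtained by fixing all coordinates outside $R$. Then, for nonempty $R$,
$$
D_\varnothing(\mu,w)=\min_{a\in S^\star,\,b\notin S^\star}\frac{(\mu_a-\mu_b)^2}{1/w_a+1/w_b},\qquad
D_R(\mu,w)=\sum_{R\text{-slices }C}\ \min_{c\in\mathbb R}\sum_{a\in C}w_a(\mu_a-c)^2.\tag{3}
$$
Thus (2) is an explicit concave maximization problem.

## 4 Problem C: Verification by Walking Out

The team spends $o(L)$ rounds agreeing on a guess of $\mu$, which we call a *plan*, and then verifies it. A player whose rewards contradict its plan *walks out*: it abandons the schedule and plays a constant action.

An agreement reached so quickly can fail with probability much larger than $\delta$. Verification must therefore be safe even when players hold different plans. We arrange this by making the schedules of different plans independent, using polynomials over a finite field [12]. Proofs for this section are in Appendix B.

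**Plans and schedules.** Let $\ell=\lceil\log(e+L)\rceil$. The set $\mathcal P$ of plans consists of the vectors in $(\frac1\ell\mathbb Z\cap[-\ell,\ell])^{\mathcal A}$ that have a top-$K$ set. Let $q$ be the least prime that is at least $(2\ell^2+1)^N$, and set
$$
m=q^M\lceil\sqrt L\rceil,\qquad G=\lceil \ell L/m\rceil .
$$
Give each plan $p$ a distinct point $z_p\in\mathbb F_q$. Choose a surjection $\phi_p:\mathbb F_q\to\mathcal A$ maximizing $F(p,w^p)$, where $w^p_a=|\phi_p^{-1}(a)|/q$.

A *block* consists of $m$ rounds, labeled in advance by the polynomials over $\mathbb F_q$ of degree less than $M$. Each polynomial appears $\lceil\sqrt L\rceil$ times. In a round labeled $f$, plan $p$ *schedules* the arm $\phi_p(f(z_p))$. Finally, put
$$
\gamma_p=\min_{R\subsetneq[M]}\frac{M-|R|}2\Big(\sqrt{D_R(p,w^p)}-\frac2\ell\Big)_+^2,\qquad
G_p=M+\left\lceil\frac{\log\big(2|\mathcal P|(G+2)^M/\delta\big)}{m\gamma_p}\right\rceil,
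$$
with $G_p=\infty$ if $\gamma_p=0$. All ties are broken in a fixed order.

**Algorithm 1** (`Walk-Out`).

1. **Guess.** The team performs $m$ sweeps. Player 1 takes as $p_1$ the plan closest in $\|\cdot\|_\infty$ to its empirical means.
2. **Announce.** Each $p\in\mathcal P$ receives a slot of $m$ sweeps. Player 1 follows the sweeps in the slot of $p_1$ and plays action $1$ in all other slots. Each player $i\ne1$ follows all sweeps and, in each slot, averages its rewards by scheduled arm. It scores the slot by the largest difference between the averages of two arms that differ only in coordinate $1$. It takes as $p_i$ the plan with the highest score.
3. **Verify.** This stage lasts $G$ blocks, and all players begin *active*.
   - An active player $i$ plays its coordinate of the arm scheduled by $p_i$.
   - At the end of each block, it computes its average reward $Y^i_a$ over the rounds of that block in which $p_i$ scheduled $a$.
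   - If $\|Y^i-p_i\|_\infty>2/\ell$, it becomes inactive and plays action $1$ for the rest of the stage.
   - If $G_{p_i}\le G$ and it is still active after block $G_{p_i}$, it commits to $S(p_i)$.
4. **Fall back.** All players perform sweeps indefinitely and keep fresh averages. After $n$ sweeps, an uncommitted player commits to its empirical top-$K$ set if its $K$-th and $(K+1)$-th largest averages differ by more than $2\epsilon_n$, where $\epsilon_n=\sqrt{2\log(8MNn^2/\delta)/n}$.

The next lemma says that players who have walked out, or who hold a different plan, look muted to the rest.

**Lemma 1** (Absent players look muted). *Condition on the history before a block. Suppose the set $J$ of active players holding plan $p$ is nonempty, and let $R=[M]\setminus J$. There is a vector $\lambda$ such that the averages $Y^i_a$, for $i\in J$ and $a\in\mathcal A$, are independent with laws $\mathcal N(\lambda_a,1/(mw^p_a))$. If $R=\varnothing$ then $\lambda=\mu$, and otherwise $\lambda\in\Lambda_R$.*

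**Theorem 2** (Problem C, Fixed Confidence). *Algorithm 1 is $\delta$-correct, and on every instance*
$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\le T_C(\mu).
$$

**Discussion.** While nobody is absent, a wrong plan keeps all its holders only if all $M$ reward streams mislead them at once. This is the source of the pooled rate. Once a set $R$ is absent, only $M-|R|$ streams need to mislead, but they must make a muted instance resemble the plan. Formula (2) takes the likeliest of these routes to an error. When the plan is right, nobody walks out, so the warning mechanism needs no signaling rounds of its own.

**Remark 3** (Scope). Theorem 2 concerns the leading term as $\delta\to0$, with $M$, $A$ and $\mu$ fixed. We have not optimized the lower-order terms, which are very large in $N$.

## 5 Optimality and the Price of Decentralization

### 5.1 An information-theoretic lower bound

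The usual change of measure replaces the instance for every observer. We replace it only for the players outside $R$, while those in $R$ continue to receive rewards from $\mu$. This hybrid is not a legal instance, so correctness does not apply to it directly. However, if the new instance mutes $R$, the other players cannot distinguish the hybrid from a legal one. The change of measure then costs only $M-|R|$ streams.

**Theorem 4** (Fixed-confidence lower bound). *If all players are pivotal in $\mu$, every $\delta$-correct algorithm for Problem C satisfies*
$$
\mathbb E_\mu[\tau]\ge T_C(\mu)\log\frac1{2.4\delta}.
$$

*Proof.* See Appendix B.3. $\square$

**Corollary 5** (Exact complexity). *If all players are pivotal in $\mu$, the optimal expected stopping time in Problem C is $(1+o(1))\,T_C(\mu)\log(1/\delta)$. Algorithm 1 attains it on all such instances simultaneously. If $A\nmid K$, this covers every instance.*

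### 5.2 The worst-case price

In this subsection rewards are unstructured. Muting $r$ players removes $r$ streams, but it requires flattening slices of $A^r$ arms, whereas an ordinary alternative moves only two arms. The following inequality compares these effects.

**Lemma 6** (Cost of muting). *Let $K=1$, and let $w\in\Sigma$ maximize $D_\varnothing(\mu,\cdot)$. For every nonempty $R\subsetneq[M]$,*
$$
D_R(\mu,w)\ge\sqrt{A^{|R|}-1}\;D_\varnothing(\mu,w).
$$

**Theorem 7** (Best-arm identification). *Let $K=1$ and $\Pi_{M,A}=\sup_\mu\Pi(\mu)$. Then*
$$
\frac{4M}{(M-1)(1+\sqrt{A-1})^2}\ \le\ \Pi_{M,A}\ \le\ \max\Big\{1,\ \max_{1\le r<M}\frac{M}{(M-r)\sqrt{A^r-1}}\Big\}.\tag{4}
$$
*In particular:*

1. *$\Pi_{M,A}=1$ if and only if $(M-1)\sqrt{A-1}\ge M$.*
2. *$\Pi_{M,2}=M/(M-1)$ for $M=2$ and for all $M\ge6$.*

*Proof.* See Appendices B.4 and B.5. $\square$

The table lists $\Pi_{M,A}$. In the six cases where we have not determined it, the entry is the interval given by (4).

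| | $M=2$ | $M=3$ | $M=4$ | $M=5$ | $M\ge6$ |
|---|---|---|---|---|---|
| $A=2$ | $2$ | $[1.50,1.74]$ | $[1.33,1.52]$ | $[1.25,1.30]$ | $M/(M-1)$ |
| $A=3$ | $[1.37,1.42]$ | $[1.02,1.07]$ | $1$ | $1$ | $1$ |
| $A=4$ | $[1.07,1.16]$ | $1$ | $1$ | $1$ | $1$ |
| $A\ge5$ | $1$ | $1$ | $1$ | $1$ | $1$ |

For general $K$ we use a different argument. If many players have little influence, then exponentially many arms lie near the top-$K$ boundary. The extra samples needed to protect those players from muting are then small in comparison with $H_1$.

**Theorem 8** (General $K$). *If all players are pivotal in $\mu$, then*
$$
\Pi(\mu)\le\min\Big\{M,\ 1+\frac{1200}{A(M-1)}\Big\}.
$$
*In particular $T_C(\mu)\le T^\star(\mu)$, so on these instances Problem C is asymptotically no harder than Problem A.*

*Proof.* See Appendix B.6. $\square$

**Remark 9** (The lower bound of [22]). Theorem 17 of [22] asserts that $\mathbb E[\tau]\ge2H_1\log\frac1{2.4\delta}$ in all three problems. This is valid for Problem A but fails for Problems B and C. The weights $w_a=2/\Delta_a^2$ give $D_\varnothing\ge1$ in (3), so $T^\star\le4H_1$. For $K=1$, $A\ge4$ and $M\ge3$, we therefore have $T_C\le4H_1/M<2H_1$ on every instance. Algorithm 1 also runs in Problem B. The argument in [22] charges only for one player's rewards, but the law of those rewards also depends on how teammates react to their own data.

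## 6 Structured Rewards: Additive Decomposition

For unstructured binary problems, $M/(M-1)$ arises as a worst case. Under additivity it is paid on every instance.

**Theorem 10** (Additive rewards, binary actions). *Let $\mathcal M$ be the additive class, with $A=2$ and $K=1$. For every $M\ge2$ and every instance,*
$$
T_C(\mu)=\frac{8}{(M-1)\Delta_{\min}^2}\qquad\text{and}\qquad\Pi(\mu)=\frac M{M-1}.
$$

The proof is in Appendix B.7. The closest alternative ties the two actions of one player, and in doing so it mutes that player.

## 7 Conclusions

The characteristic time of Problem C is obtained from the pooled one by adding a constraint for each set of players that an alternative can mute. For best-arm identification these constraints never affect the value once players have five actions, or three actions in a team of at least four. With binary actions they can cost one player's entire stream.

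**Future work.** The main remaining case is that of non-pivotal players, which requires $A\mid K$. Theorem 2 still applies there, but (2) need not be tight: a player with no influence makes $T_C$ infinite, although uniform exploration succeeds. The six undetermined entries of the table and the optimal lower-order terms are also open.

## Appendix A: Related Works

**Single-agent pure exploration.** Formula (2) extends the max–min characteristic time of [7], and the last step of our lower bound is the transportation argument of [16]. Guessing cheaply and then verifying with an optimal design goes back to Kiefer and Sacks [17], and Karnin [15] developed it for bandits. The balance identity used in Lemma 6 is a known optimality condition [7, 8]. Vannella et al. [21] study factored joint arms with a central learner.

**Multi-player bandits.** The asymmetry models and signaling by visible deviations come from [3, 4]. The closest work is [22], whose model and stopping convention we use. Collaborative exploration [10, 20] obtains speedups through explicit messages. In collision models, players communicate through collisions [2] or through their noisy effect on rewards [11, 23]. Our announcement stage is a simple signal of the latter kind. An averaged instance like the one in Lemma 1 also arises when a single learner's commands are corrupted [14].

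**Distributed testing.** Accepting only when every sensor passes a local test is a classical way to add error exponents with very little communication [9, 18, 19]. Bouette and Wigger [1] show that, under low-power constraints, the structure of a multiple-access channel determines which sensors contribute to the exponent. In those models the channel does not depend on the hypothesis. Here the alternative determines the channel, which leads to the minimum over $R$ in (2).

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Given the history, all actions in the block are determined. Let $b(f)\in[A]^R$ be the actions of the players in $R$ in a round labeled $f$. Each such player is either inactive or follows a plan other than $p$. Hence $b(f)$ is a function of the values of $f$ at no more than $M-1$ points, all different from $z_p$.

By Lagrange interpolation, a uniformly random polynomial of degree less than $M$ takes independent uniform values at any $M$ distinct points. So $b(f)$ is independent of $f(z_p)$, and $p$ schedules $a$ in exactly $mw_a^p$ rounds. The average mean reward over those rounds is
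$$
\lambda_a=\mathbb E_f\big[\mu_{(a[J],\,b(f))}\ \big|\ \phi_p(f(z_p))=a\big]=\mathbb E_f\big[\mu_{(a[J],\,b(f))}\big].
$$
This equals $\mu_a$ if $R=\varnothing$, and it does not depend on $a[R]$. Fixing coordinates and averaging both preserve $\mathcal M$, so $\lambda\in\mathcal M$. Finally, the variables $Y^i_a-\lambda_a$ are averages of disjoint collections of fresh noise variables. $\square$

### B.2 Proof of Theorem 2

**One block under a wrong plan.** Fix a plan $p$ with $S(p)\ne S^\star$, and note that $\mu\in\Lambda_\varnothing(p)$. Take $J$, $R$ and $\lambda$ as in Lemma 1, and write $w=w^p$. Whether or not $R$ is empty,
$$
d:=\|p-\lambda\|_w\ge\sqrt{D_R(p,w)} .
$$
Suppose $d>2/\ell$, and put $u=(p-\lambda)/d$. If player $i\in J$ stays active, then $\|Y^i-p\|_w\le2/\ell$. By Cauchy–Schwarz,
$$
\langle Y^i-\lambda,u\rangle_w\ge d-2/\ell .
$$
The left side is a centered Gaussian with variance $\sum_aw_a^2u_a^2/(mw_a)=1/m$. These variables are independent over $i\in J$. Therefore
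$$
\mathbb P(\text{all of }J\text{ stay active}\mid\text{history})\le\exp\Big(-\frac{m|J|}2\big(d-2/\ell\big)_+^2\Big)\le e^{-m\gamma_p}.\tag{5}
$$
This also holds trivially when $d\le2/\ell$.

**Errors in Stage 3.** Suppose in addition that $G_p\le G$, since otherwise nobody commits on the basis of $p$. Let $J_0$ be the set of players holding $p$, and let $J_g$ be those still active after block $g$. A commitment based on $p$ requires
$$
J_0\supseteq J_1\supseteq\dots\supseteq J_{G_p}\ne\varnothing .
$$
Such a chain is determined by the number of its sets that contain each player. So there are at most $(G+2)^M$ chains.

Each chain has at most $M-1$ strict inclusions. Condition block by block and apply (5) at every equality. The probability of a given chain is then at most
$$
e^{-(G_p-M)m\gamma_p}\le\frac{\delta}{2|\mathcal P|(G+2)^M}.
$$
Summing over chains and wrong plans bounds the probability of any error in Stage 3 by $\delta/2$. This holds regardless of which plans the players hold.

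**Stage 4.** In this stage everyone follows the sweeps. The probability that some average ever deviates from its mean by more than $\epsilon_n$ is at most
$$
\sum_{n\ge1}2MN\cdot\frac{\delta}{8MNn^2}<\frac\delta2 .
$$
Outside this event, every commitment in Stage 4 is correct.

Let $W$ be the number of sweeps until every player, committed or not, has met the Stage 4 stopping condition at least once. It is independent of the earlier stages. There is $n_0=O(L)$ such that $\epsilon_n\le\Delta_{\min}/4$ for all $n\ge n_0$. For such $n$, the event $W>n$ forces some average to deviate by at least $\Delta_{\min}/4$. Hence
$$
\mathbb P(W>n)\le2MNe^{-n\Delta_{\min}^2/32},
$$
and $\mathbb E W=O(L)$. In particular $\tau<\infty$ almost surely, so the algorithm is $\delta$-correct.

**The good event.** Assume $T_C(\mu)<\infty$, since otherwise there is nothing more to prove. Let $\delta\to0$. By Bertrand's postulate, $q$ and $|\mathcal P|$ are polylogarithmic in $L$. So $m=L^{1/2+o(1)}$, and Stages 1 and 2 last $(1+|\mathcal P|)Nm=o(L)$ rounds.

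Let $\mathcal G$ be the event that the noise part of every average computed in Stages 1–3 has absolute value at most $1/(2\ell)$. Each average uses at least $m/q\ge\sqrt L$ rounds, which are determined before their noise is drawn. Hence
$$
\mathbb P(\mathcal G^c)\le2MN(1+|\mathcal P|+G)\,e^{-\sqrt L/(8\ell^2)}=o(1/\ell).
$$
On $\mathcal G$, the following statements hold for all sufficiently small $\delta$.

- Rounding player 1's empirical means to the grid moves them by at most $1/(2\ell)$. Since $2/\ell<\Delta_{\min}$, the rounded vector is a plan. Thus $p:=p_1$ satisfies $\|p-\mu\|_\infty\le1/\ell$ and $S(p)=S^\star$.
- Let $I$ be the largest difference in $\mu$ between arms that differ only in coordinate $1$. We have $I>0$, since otherwise $D_{\{1\}}(\mu,\cdot)=0$ and $T_C=\infty$. The slot of $p$ scores at least $I-1/\ell$, and every other slot scores at most $1/\ell$. So all players adopt $p$.
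- By induction over blocks, all players stay active, because $\|Y^i-p\|_\infty\le1/(2\ell)+1/\ell<2/\ell$.

**Length of the verification.** Let $w^\star$ attain the maximum in (2). The positive integers $\lfloor(q-N)w^\star_a\rfloor+1$ sum to at most $q$. So some surjection $\mathbb F_q\to\mathcal A$ has frequencies at least $(1-N/q)w^\star$. By monotonicity and homogeneity,
$$
F(p,w^p)\ge(1-N/q)F(p,w^\star).
$$
Since $S(p)=S^\star$, the sets $\Lambda_R(p)$ and $\Lambda_R(\mu)$ coincide for every $R$. The triangle inequality and the definition of $\gamma_p$ give
$$
\sqrt{F(p,w^\star)}\ge\sqrt{F(\mu,w^\star)}-\frac{\sqrt{M/2}}{\ell},\qquad
\sqrt{\gamma_p}\ge\sqrt{F(p,w^p)}-\frac{2\sqrt{M/2}}{\ell}.
$$
Thus $\gamma_p\ge T_C(\mu)^{-1}-o(1)$, uniformly on $\mathcal G$.

Also $\log(2|\mathcal P|(G+2)^M)=O(\log L)$, so $mG_p\le(1+o(1))T_C(\mu)L$. This is less than $\ell L\le mG$ for small $\delta$. On $\mathcal G$, all players therefore commit in Stage 3, by round $(1+o(1))T_C(\mu)L$.

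We always have $\tau\le O(\ell L)+NW$, and $W$ is independent of $\mathcal G$. Hence $\mathbb E[\tau\mathbf 1_{\mathcal G^c}]=O(\ell L)\,\mathbb P(\mathcal G^c)=o(L)$. $\square$

### B.3 Proof of Theorem 4

Assume $\mathbb E_\mu[\tau]<\infty$. Fix $R\subsetneq[M]$, a vector $\lambda\in\Lambda_R(\mu)$ and a player $i\notin R$. Let $E_t=\{\tau_i\le t,\ \widehat S_i=S^\star\}$.

**Step 1: $\mathbb P_\lambda(E_t)\le\delta$.** By (1), there are $a\in S^\star$ and $b\notin S^\star$ with $\lambda_a\le\lambda_b$. The additive vector $v_c=\sum_jA^jc[j]$ lies in $\mathcal M$ and has distinct entries. Changing its sign if necessary, assume $v_a<v_b$.

For all small $\varepsilon>0$, the vector $\lambda+\varepsilon v$ has distinct entries and ranks $b$ above $a$. It is therefore an instance whose top-$K$ set is not $S^\star$, and $\mathbb P_{\lambda+\varepsilon v}(E_t)\le\delta$. Over $t$ rounds, the relative entropy between $\mathbb P_{\lambda+\varepsilon v}$ and $\mathbb P_\lambda$ is at most $tM\varepsilon^2\|v\|_\infty^2/2$. Letting $\varepsilon\to0$ and applying Pinsker's inequality proves the claim.

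**Step 2: the hybrid.** Let $\mathbb Q$ be the law of the run in which each player $j\in R$ receives $\mu_{a_s}+\eta_s^j$ in round $s$, and each player $j\notin R$ receives $\lambda_{a_s}+\eta^j_s$. Couple $\mathbb Q$ and $\mathbb P_\lambda$ by using the same seed and noise.

Suppose the players outside $R$ have had identical observations in the two runs before round $s$. They then take identical actions in round $s$. Since $\lambda_{a_s}$ depends only on those actions, they also receive identical rewards. By induction, their entire histories agree. Hence $\mathbb Q(E_t)=\mathbb P_\lambda(E_t)\le\delta$.

**Step 3: change of measure.** Let $n_a(s)$ be the number of pulls of $a$ in the first $s$ rounds. Consider the full history, including the seed, up to the bounded stopping time $\tau\wedge t$. Under $\mathbb P_\mu$ and $\mathbb Q$, only the conditional reward laws of the $M-|R|$ players outside $R$ differ. By the chain rule, the relative entropy of $\mathbb P_\mu$ with respect to $\mathbb Q$ on this history equals
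$$
\frac{M-|R|}2\sum_a\mathbb E_\mu[n_a(\tau\wedge t)]\,(\mu_a-\lambda_a)^2 .
$$
The event $E'_t=\{\tau\le t,\ \widehat S_i=S^\star\}$ is determined by this history and is contained in $E_t$. By data processing, the display is at least $\mathrm{kl}(\mathbb P_\mu(E'_t),\mathbb Q(E'_t))$.

We have $\mathbb Q(E'_t)\le\delta$ and $\lim_t\mathbb P_\mu(E'_t)\ge1-\delta>\delta$. Letting $t\to\infty$ gives
$$
\frac{M-|R|}2\sum_a\mathbb E_\mu[n_a(\tau)]\,(\mu_a-\lambda_a)^2\ge\mathrm{kl}(1-\delta,\delta)>0 .
$$
Put $w_a=\mathbb E_\mu[n_a(\tau)]/\mathbb E_\mu[\tau]$, so that $w\in\Sigma$. Taking the infimum over $\lambda$ and the minimum over $R$ yields
$$
\mathbb E_\mu[\tau]\,F(\mu,w)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.
$$
Since $F(\mu,w)\le T_C(\mu)^{-1}$, the theorem follows. $\square$

### B.4 Proof of Lemma 6

Write $\star$ for the best arm and $D=D_\varnothing(\mu,w)>0$. By (3), all weights are positive.

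For small $|x|$, replace $1/w_\star$ by $1/w_\star-x$ and every other $1/w_b$ by $1/w_b+x$. This leaves $D_\varnothing$ unchanged. The total weight must be minimal at $x=0$, since otherwise renormalizing would improve on $w$. Differentiating gives the balance identity
$$
w_\star^2=\sum_{b\ne\star}w_b^2.\tag{6}
$$

From now on, sums over $b$ range over the $n=A^{|R|}-1$ other arms of the $R$-slice through $\star$. Put
$$
u_b=\frac{w_b}{w_\star},\qquad y_b=\sqrt{\frac{u_b}{1+u_b}},\qquad s=\sum_by_b^2 .
$$
By (6), $\sum_bu_b^2\le1$, so the average of the $u_b$ is at most $1/\sqrt n$. The function $u/(1+u)$ is increasing and concave, so $s\le n/(1+\sqrt n)$. By (3), $y_b\Delta_b\ge\sqrt{D/w_\star}$ for every $b$.

For $c\in\mathbb R$, let $V(c)=w_\star(\mu_\star-c)^2+\sum_bw_b(\mu_b-c)^2$. Apply Cauchy–Schwarz to
$$
\sum_by_b\Delta_b=\Big(\sum_by_b\Big)(\mu_\star-c)+\sum_by_b(c-\mu_b).
$$
This gives
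$$
\frac{n^2D}{w_\star}\le\frac{V(c)}{w_\star}\Big[\Big(\sum_by_b\Big)^2+\sum_b\frac{y_b^2}{u_b}\Big].
$$
Since $y_b^2/u_b=1-y_b^2$, the bracket is at most
$$
ns+n-s\le n+\frac{n(n-1)}{1+\sqrt n}=n^{3/2}.
$$
Thus $V(c)\ge\sqrt n\,D$ for every $c$. By (3), $D_R(\mu,w)\ge\sqrt n\,D$. $\square$

### B.5 Proof of Theorem 7

**Upper bound in (4).** Evaluate $F(\mu,\cdot)$ at the weights of Lemma 6, for which $D_\varnothing=2/T^\star$. This gives
$$
\frac{T^\star}{T_C}\ge\min\Big\{M,\ \min_{1\le r<M}(M-r)\sqrt{A^r-1}\Big\}.
$$

**Lower bound in (4).** Let $n=A-1$ and $h\ge1$. Give the arm $(1,\dots,1)$ mean $1$. Give mean $0$ to the $n$ arms that differ from it only in coordinate $1$, and mean $-h$ to all other arms.

Assign arms of these three types the weights $1+\sqrt n$, $(1+\sqrt n)/\sqrt n$ and $h^{-2}$, respectively. Then $D_\varnothing\ge1$ by (3). By homogeneity,
$$
T^\star\le2(1+\sqrt n)^2+2N/h^2 .
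$$
Now let $\lambda$ equal $1/2$ on the first two types and $-h$ on the third. It mutes player 1 and satisfies $\|\mu-\lambda\|_\infty=1/2$. So $D_{\{1\}}(\mu,w)\le1/4$ for all $w\in\Sigma$, which gives $T_C\ge8/(M-1)$. Letting $h\to\infty$ proves the bound.

**Part 1.** We repeatedly use
$$
r(M-r)\ge M-1\qquad(1\le r<M).\tag{7}
$$
Suppose $(M-1)\sqrt{A-1}\ge M$. Then $A\ge3$, and
$$
\frac{A^r-1}{A-1}=\sum_{j=0}^{r-1}A^j\ge\sum_{j=0}^{r-1}(2j+1)=r^2 .
$$
Hence $(M-r)\sqrt{A^r-1}\ge r(M-r)\sqrt{A-1}\ge M$, and (4) gives $\Pi_{M,A}=1$.

The condition fails exactly when $A=2$ or $(M,A)\in\{(2,3),(3,3),(2,4)\}$. In these cases the lower bound in (4) equals, respectively,
$$
\frac M{M-1},\qquad\frac8{(1+\sqrt2)^2},\qquad\frac6{(1+\sqrt2)^2},\qquad\frac8{(1+\sqrt3)^2}.
$$
Each exceeds $1$.

**Part 2.** By (4), it suffices to show that $(M-r)\sqrt{2^r-1}\ge M-1$ for $1\le r<M$. For $r=1$ this is an equality, which settles $M=2$. For $r\ge5$ it follows from $2^r-1\ge r^2$ and (7). For $r\in\{2,3,4\}$ and $M\ge6$,
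$$
\frac{M-1}{M-r}\le\frac5{6-r}\le\sqrt{2^r-1}.\qquad\square
$$

### B.6 Proof of Theorem 8

By (1), $F(\mu,w)\ge D_\varnothing(\mu,w)/2$. So $T_C\le T^\star$, that is, $\Pi(\mu)\le M$.

For the other bound, rescale the optimal single-learner weights to a vector $w$ with $D_\varnothing(\mu,w)=1$ and $\sum_aw_a=T^\star/2$. In (3), pair each arm $a$ with the arm of nearest mean on the other side of the boundary. This shows that $w_a\ge\Delta_a^{-2}$, so $\sum_aw_a\ge H_1$.

**Few players have small influence.** Let $I_j>0$ be the largest difference in mean between two arms that differ only in coordinate $j$. Relabel the players so that $I_1\le\dots\le I_M$. Since player 1 is pivotal, some $a\in S^\star$ and $b\notin S^\star$ differ only in coordinate $1$.

The $\{1,\dots,j\}$-slice through $a$ contains $b$ and has $A^j$ arms. Any two of its means differ by at most $jI_j$. An arm $c$ in this slice has $\Delta_c\le\mu_c-\mu_b$ if $c\in S^\star$, and $\Delta_c\le\mu_a-\mu_c$ otherwise. In both cases $\Delta_c\le jI_j$. Therefore
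$$
I_j^{-2}\le j^2A^{-j}H_1.\tag{8}
$$

**Additional samples.** Let $e_j=j^2/(M-1)$. Form $w'$ by adding, for each $j$, weight $2e_j/I_j^2$ to each of two arms attaining $I_j$. If $j\in R$, those two arms lie in one $R$-slice, so $D_R(\mu,w')\ge e_j$.

Let $R\subsetneq[M]$ have size $r\ge1$. Its largest element is at least $r$. By superadditivity, (1) and (7),
$$
D_R(\mu,w+w')\ge1+\frac{r^2}{M-1}\ge1+\frac r{M-r}=\frac M{M-r}.
$$
Also $D_\varnothing(\mu,w+w')\ge1$. Thus $F(\mu,w+w')\ge M/2$, and $T_C\le\frac2M\sum_a(w_a+w'_a)$. By (8),
$$
\Pi(\mu)\le1+\frac{\sum_aw'_a}{\sum_aw_a}\le1+\frac4{M-1}\sum_{j\ge1}\frac{j^4}{A^j}\le1+\frac{1200}{A(M-1)}.
$$
The last step uses $A^{-j}\le(2/A)2^{-j}$ and $\sum_{j\ge1}j^42^{-j}=150$. $\square$

### B.7 Proof of Theorem 10

Write $\mu=c_0+\sum_jc_j\chi_j$, where $\chi_j(a)=(-1)^{a[j]}$. Since the best arm is unique, $c_j\ne0$ for all $j\in[M]$, and $\Delta_{\min}=2\min_{j\in[M]}|c_j|$.

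Choose $j$ attaining this minimum. Setting $c_j$ to zero mutes player $j$ and moves every mean by $\Delta_{\min}/2$. By (1), for all $w\in\Sigma$,
$$
D_\varnothing(\mu,w)\le D_{\{j\}}(\mu,w)\le\Delta_{\min}^2/4 .
$$

Now take $w$ uniform, so that $1,\chi_1,\dots,\chi_M$ are orthonormal. A vector in $\Lambda_\varnothing(\mu)$ has a coefficient on some $\chi_i$ that is zero or opposite in sign to $c_i$. Hence $D_\varnothing(\mu,w)\ge\Delta_{\min}^2/4$. For nonempty $R$, a vector in $\Lambda_R$ has zero coefficient on $\chi_i$ for every $i\in R$. Hence $D_R(\mu,w)\ge|R|\Delta_{\min}^2/4$.

Together with (7), these bounds give $T^\star=8/\Delta_{\min}^2$ and $T_C=8/((M-1)\Delta_{\min}^2)$. $\square$
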